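# The Depth of Local Planar Flows Is a Transport Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planar flows assemble a generative model from invertible rank-one layers, and it is natural to ask how many layers a given target needs. Kong and Chaudhuri (2020) proved that local planar flows need $\Omega(d^{1/\tau-1})$ layers for a class of targets on $\mathbb R^d$ with tail exponent $\tau\in(0,1)$. We show that, for any two densities, the depth is given by a static transport distance, with leading constant one and explicit error terms. For every target in their class, the depth from the standard Gaussian is then $\Theta(d^{1/\tau+1/2})$, and we find the exact constant. We also find the sharp orders for the best inputs, and show that fixing the non-linearity makes the worst-case depth exponential in $d$.

## 1 Introduction

A normalizing flow produces samples by passing a simple random vector through a sequence of invertible maps. In a planar flow (Rezende and Mohamed, 2015), each map reads one linear function of its input and moves the input along one direction. Such layers are cheap, so expressive power has to come from depth.

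Kong and Chaudhuri (2020) made this quantitative for *local* planar flows, whose weights and non-linearities are bounded and whose non-linearities flatten away from the origin. For slowly varying targets dominated by a density proportional to $\exp(-\|z\|^\tau)$, they proved a depth lower bound of order $d^{1/\tau-1}$. They gave no upper bound, and asked which distributions are easy or hard for simple flows. We answer this for local planar flows, with three contributions.

First, we characterize the depth between arbitrary densities. The displacement produced by a flow lies in a zonotope, that is, a sum of segments, with one segment per layer. Our main theorem is a converse. If *some coupling* of the two densities has most of its displacement in a short zonotope, then a flow of essentially the corresponding depth exists.

Second, we compute the depth for the targets of Kong and Chaudhuri. The answer depends on how the input distribution is chosen.

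| Input | Target | Depth |
|---|---|---|
| standard Gaussian | any | $\Theta(d^{1/\tau+1/2})$, with exact constant |
| best one chosen before the target | hardest | $\Theta(d^{1/\tau})$ |
| best one at a constant $\ell_1$ distance | any radial one | $\Theta(d^{1/\tau-1/2}/\log d)$ |
| best one at a constant $\ell_1$ distance | easiest | $\Theta(d^{1/\tau-1})$ |

The lower bound in the last row is their theorem. The other seven bounds are proved here.

Finally, we examine the role of the non-linearity. The set of all local planar flows allows each layer its own non-linearity, and our upper bounds use this freedom. If all layers share one fixed local non-linearity, such as $\tanh$, then for every input some target in the same class needs $e^{\Omega(d)}$ layers.

### 1.1 Related Work

The closest result is Theorem 5.2 of Kong and Chaudhuri (2020), recalled in Section 2.2. We know of no later improvement or matching upper bound.

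Qualitative universality is known for closely related models. Ruiz-Balet and Zuazua (2024) proved it in $\ell_1$ for continuous flows driven by one ReLU neuron, and Álvarez-López et al. (2025) extended it to relative entropy. These constructions treat grid cells one at a time, so their number of steps is exponential in $d$. Geshkovski and Ruiz-Balet (2026) obtain $O(\epsilon^{-2})$ steps for sufficiently smooth transport maps, with a dimension-dependent constant. Álvarez-López et al. (2026) derive universality in total variation from one-dimensional maps and shears. We use the same two kinds of maps, but treat all cells at once and attain the optimal leading term.

## 2 Preliminaries

### 2.1 Definitions and Notation

Throughout, $d\ge3$ and $c>0$ is fixed. We write $\|\cdot\|$ for the Euclidean norm, $B(\varrho)$ for the centered ball of radius $\varrho$, and $f\#q$ for the law of $f(z)$ when $z\sim q$. Densities are identified with their measures. The letter $C$ denotes constants that depend only on $c$.

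**Local planar flows.** A *layer* is an invertible map
$$f(z)=z+u\,h(w^\top z+b),\qquad \|u\|,\|w\|\le1,$$
whose Jacobian determinant is non-zero almost everywhere and whose non-linearity $h$ is *$c$-local*:
$$|h(x)|\le c,\qquad |h'(x)|\le \frac{c}{1+|x|}\qquad(x\in\mathbb R).$$
Let $\mathcal F$ be the set of all layers, and $\mathcal F_h$ the set of those with a given non-linearity $h$.

**Depth.** $T_\epsilon(p,q,\mathcal G)$ is the least $n$ such that a composition $f$ of $n$ maps in $\mathcal G$ satisfies $\|f\#q-p\|_1\le\epsilon$. We abbreviate $T_\epsilon(p,q)=T_\epsilon(p,q,\mathcal F)$.

### 2.2 Problem Statement

Fix $\tau\in(0,1)$ and $A\ge2$, and define the densities
$$p_1(z)\propto e^{-\|z\|^\tau},\qquad p_2(z)\propto\min\{e^{-d},e^{-\|z\|^\tau}\}.$$
Let $\mathcal P$ be the set of Lipschitz densities with $p\le Ap_1$ and $\|\nabla p\|\le A\|\nabla p_2\|$ almost everywhere. Kong and Chaudhuri proved that, if $p\in\mathcal P$ and $\|p-q\|_1=\Theta(1)$, then for some $\epsilon=\Theta(1)$
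$$T_\epsilon(p,q)=\Omega\Big(\min\big\{(\log d)^{-1/\tau}d^{1/\tau-1/2},\ d^{1/\tau-1}\big\}\Big)=\Omega(d^{1/\tau-1}).\tag{1}$$

We address two questions.

**Q1** (Characterization): Which property of a pair $(p,q)$ determines its depth?

**Q2** (Growth): What is the true depth for targets in $\mathcal P$ as $d\to\infty$?

### 2.3 Additional Definitions

A *zonotope* is a Minkowski sum $Z=\sum_i[-v_i,v_i]$ of finitely many segments. Its *length* is $|Z|=\sum_i\|v_i\|$, and its support function is $\theta\mapsto\sum_i|v_i^\top\theta|$.

**Definition 2.1** (Zonotope Distance). $D_\epsilon(p,q)$ is the infimum of $|Z|$ over the zonotopes $Z$ for which some coupling of $X\sim q$ and $Y\sim p$ satisfies $\mathbb P(Y-X\notin Z)\le\epsilon/2$.

This quantity is symmetric in $p$ and $q$. A maximal coupling shows that it vanishes when $\|p-q\|_1\le\epsilon$. Gluing two couplings gives
$$D_{\epsilon+\epsilon'}(p,p')\le D_\epsilon(p,q)+D_{\epsilon'}(q,p').\tag{2}$$
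Moreover, for any coupling,
$$\mathbb P(\|Y-X\|>s)\le\epsilon/2\quad\Longrightarrow\quad D_\epsilon(p,q)\le s\sqrt{\pi d/2}.\tag{3}$$
To see (3), take independent standard Gaussian vectors $g_i$. The support function of $n^{-1}\sqrt{\pi/2}\sum_{i\le n}[-g_i,g_i]$ converges to $1$ uniformly on the unit sphere. Its length converges to $\sqrt{\pi/2}\,\mathbb E\|g_1\|\le\sqrt{\pi d/2}$.

**Definition 2.2** (Regularity). Let $1\le r\le S$ and $\delta\in(0,1)$. The pair $(p,q)$ is *$(r,S,\delta)$-regular* if there is an orthogonal projection $P$ of rank two such that each $\rho\in\{p,q\}$ satisfies
$$\rho(\|Pz\|>r)\le\delta,\qquad \rho(\|z\|>S)\le\delta,\qquad \sup_{\|a\|\le1/S}\|\rho(\cdot+a)-\rho\|_1\le\delta .$$

For any $\delta$, every pair of densities is regular for some $r$ and $S$.

### 2.4 Challenges

A coupling may split the mass at one point among many destinations, and its displacement may depend irregularly on all $d$ coordinates. A layer is invertible, reads one direction, and has a bounded derivative. Approximation in $\ell_1$ also requires the correct density at fine scales, beyond the correct location of mass. To reach the leading constant, all of this must be handled by a negligible fraction of the layers.

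## 3 Depth for General Distributions

**Theorem 3.1** (Depth Equals Zonotope Distance). *Let $p,q$ be densities on $\mathbb R^d$ and $\epsilon>0$. Then*
$$T_\epsilon(p,q)\ge \frac{D_\epsilon(p,q)}{c}.$$
*If $(p,q)$ is $(r,S,\delta)$-regular, then for every $\eta\in(0,1]$*
$$T_{\epsilon+40\delta}(p,q)\le(1+\eta)\frac{D_\epsilon(p,q)}{c}+Cr+\frac{C}{\eta^2}\,d\log\frac{dS}{\delta}.$$
*The upper bound is attained by smooth diffeomorphisms.*

The overall size and the smoothness of the densities enter the error terms only through a logarithm. The parameter $r$ measures their width in two directions of our choice.

The proof contracts those two directions and uses them as a register. The randomness already present in the register is reshaped into a string of signs, drawn according to the coupling, that says how to move along each segment of the zonotope. The flow reads the signs in turn and moves at the maximal speed $c$ per layer. A last conditional change of variables erases the string.

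**Corollary 3.1.1** (Nearly Linear Depth). *Suppose both $\rho\in\{p,q\}$ satisfy $\int\|z\|^2\rho\le d$ and $\int\|\nabla\rho\|\le V$, where $V\ge1$ and $\nabla$ is the weak gradient. Then for $\epsilon\in(0,1)$,*
$$T_\epsilon(p,q)\le Cd\big(\epsilon^{-1/2}+\log(dV)\big).$$

Indeed, the pair is regular with $\delta=\epsilon/80$, $r=\sqrt{d/\delta}$ and $S=\max\{r,V/\delta\}$. By (3), $D_{\epsilon/2}(p,q)\le2r\sqrt{\pi d/2}$.

## 4 Approximation Capacity for Large $d$

We now let $d\to\infty$ with $c,\tau,A$ and the accuracy parameters fixed. Implied constants may depend on these, but all estimates are uniform over $\mathcal P$. Put
$$R=(d/\tau)^{1/\tau},\qquad \sigma=R/\sqrt d .$$
Under $p_1$, these are the typical sizes of $\|z\|$ and of one coordinate.

### 4.1 The Standard Gaussian Input

**Theorem 4.1** (Exact Asymptotic Depth). *For every $\epsilon\in(0,2)$ and every $p\in\mathcal P$,*
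$$T_\epsilon\big(p,\mathcal N(0,I)\big)=(1+o(1))\,\frac{\sqrt{\pi/2}}{c\,\tau^{1/\tau}}\;d^{\,1/\tau+1/2}.$$

This exceeds (1) by a factor of order $d^{3/2}$. For $\tau=0.2$, it replaces $\Omega(d^4)$ by $\Theta(d^{5.5})$. The leading term does not depend on $\epsilon$, so the best error drops from nearly $2$ to nearly $0$ as the depth crosses this threshold.

### 4.2 Inputs Chosen Before the Target

Much of the cost in Theorem 4.1 comes from the difference in scale between input and target. Rescaling the input saves a factor of order $\sqrt d$, and no choice of input saves more across the whole class.

**Theorem 4.2** (Best Fixed Input). *There is $\epsilon_0=\epsilon_0(\tau)>0$ such that, for $0<\epsilon\le\epsilon_0$,*
$$\inf_q\ \sup_{p\in\mathcal P}\ T_\epsilon(p,q)=\Theta(d^{1/\tau}).$$
*The infimum is over all densities, and $q=\mathcal N(0,\sigma^2I)$ attains this order.*

### 4.3 Inputs Adapted to the Target

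The bound (1) allows any input at a constant distance from $p$. Under the same assumption we improve it for all radial targets. These include $p_2$, the example given by Kong and Chaudhuri.

**Theorem 4.3** (Arbitrary Inputs).

*(i) Let $0<\epsilon<\Delta<2$. For every rotation-invariant $p\in\mathcal P$,*
$$\min_{q:\ \|p-q\|_1\ge\Delta}T_\epsilon(p,q)=\Theta\big(d^{1/\tau-1/2}/\log d\big).$$

*(ii) For large $d$, there are $p\in\mathcal P$ and $q$ with $\|p-q\|_1\ge1/4$ and $T_0(p,q)=O(d^{1/\tau-1})$.*

By (ii), the exponent in (1) cannot be raised simultaneously for all pairs that it covers.

**Remark.** The term $Cr$ in Theorem 3.1 cannot be lowered by more than a logarithmic factor. Take $p=p_2$ and $q=p_2\cdot(1+\sin z_1)$, so that $r=O(\sigma)$ and $S=O(R)$. Averaging $p_2$ in $z_1$ over each period changes it by $O(1/\sigma)$ in $\ell_1$, by Lemma A.4(a). Hence $\|p-q\|_1\to2/\pi$, and moving $z_1$ within its period gives $D_\epsilon\le2\pi$. Yet part (i) forces depth $\Omega(\sigma/\log d)$, which dominates $d\log d$ when $\tau<2/3$.

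## 5 Fixed Non-linearities and High Accuracy

Every lower bound above also holds for $\mathcal F_h$. For that smaller family, much more is true in the worst case.

**Theorem 5.1** (Exponential Depth for a Fixed Non-linearity). *There is an absolute constant $\epsilon_1>0$ with the following property. For large $d$, every $c$-local $h$ and every density $q$, some $p\in\mathcal P$ satisfies*
$$T_{\epsilon_1}(p,q,\mathcal F_h)\ge e^{d/17}.$$

The same counting argument shows that the last term in Theorem 3.1 is necessary.

**Theorem 5.2** (Cost of Accuracy). *Let $q=\mathcal N(0,I)$. For large $d$ and every $0<\epsilon\le d^{-3}$, there is a density $p\le2q$ with $\int\|\nabla p\|\le3\sqrt d$ and*
$$T_\epsilon(p,q)\ge C^{-1}d\log(1/\epsilon).$$

For these pairs take $\delta=\epsilon/80$. Gaussian concentration and (3) give $D_{\epsilon/2}+r=O(d+\sqrt{d\log(1/\epsilon)})$ and $S=O(d/\epsilon)$. The last term in Theorem 3.1 therefore dominates, and it matches the lower bound.

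## 6 Additional Related Work

### 6.1 Depth as a Distance

In continuous time, Cheng et al. (2026) study the minimal time needed to approximate a map by a flow. Dogariu and Bruna (2026) define a transport metric through the least norm of a continuous-depth residual network. Both quantities optimize over trajectories, whereas $D_\epsilon$ involves only the endpoints. Its form is modeled on the coupling description of the Prokhorov metric (Strassen, 1965).

### 6.2 Sources of the Techniques

Storing a stack in a Cantor set and shifting it by piecewise affine maps comes from Moore (1990) and Siegelmann and Sontag (1995). Addressing all grid cells through one real variable goes back to Kolmogorov (1957), and conditional monotone transforms to Rosenblatt (1952).

Random sampling of zonotope segments is classical (Bourgain et al., 1989), and Reis and Rothvoss (2026) obtain two-sided approximations with linearly many segments. We need only a weaker one-sided statement, which we prove directly. The lower bound in Theorem 4.3 follows the one-layer strategy of Kong and Chaudhuri, with directional derivatives replacing the full gradient. Section 5 uses a packing and covering argument of the kind applied to flows by Koehler et al. (2021).

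## 7 Conclusions

Up to explicit error terms, the depth of a local planar flow is the length of the shortest zonotope that carries a coupling of its input and target, divided by $c$. This gives matching upper and lower bounds for the class of Kong and Chaudhuri in four regimes.

Our upper bounds count layers and not parameters. The non-linearities they use can be very complicated, and Theorem 5.1 shows that no single local non-linearity can replace them. It remains open (i) whether $r$ in Theorem 3.1 can be replaced by $r/\log r$, and (ii) how depth trades off against the description length of the non-linearities.

## A Appendix

### A.1 Proof of Theorem 3.1

A map defined on a subset of $\mathbb R^d$ has *cost $n$* if it extends to a smooth diffeomorphism $F$ such that both $F$ and $F^{-1}$ are compositions of at most $n$ layers. We say that $\mu$ is *carried to $\nu$ with cost $n$ and error $\delta$* if $\|F\#\mu-\nu\|_1\le\delta$ for such an $F$. Diffeomorphisms preserve $\ell_1$ distances. This relation is therefore symmetric, and both costs and errors add under composition.

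**Lemma A.1** (Elementary Maps). *In (a)–(c), the other coordinates are unchanged.*

*(a) Let $\phi$ be a smooth increasing diffeomorphism of $\mathbb R$, equal to the identity outside $[-1,1]$, with $|\log\phi'|\le L$. Then $z_i\mapsto\phi(z_i)$ has cost $C(1+L)$.*

*(b) For $r,\lambda\ge1$, the map $z_i\mapsto z_i/\lambda$ on $\{|z_i|\le r\}$ has cost $C(r+\log\lambda)$.*

*(c) Let $g$ be smooth, with $|g|\le1$ and $(1+|x|)|g'(x)|\le\Lambda$. For $i\ne j$, the map $z_j\mapsto z_j+g(z_i)$ on $\{|z_j|\le1\}$ has cost $C\log(2+\Lambda)$.*

*(d) For $v\perp e_1$, the map $z\mapsto z+v\operatorname{sgn}(z_1)$ on $\{1/3\le|z_1|\le1\}$ has cost $\|v\|/c+C$.*

A *$K$-cell* is a cube of the grid with mesh $1/K$.

**Lemma A.2** (Conditional Resampling). *Let $K\ge2$ be an integer, $M\ge2$ and $\delta\in(0,1)$. Let $\mu,\nu$ be densities on $[-1,1]\times[-K,K]^{d-1}$ with the same marginal in $(z_2,\dots,z_d)$. Suppose that, over each $K$-cell of $\mathbb R^{d-1}$, both depend only on $z_1$, and that their conditional densities of $z_1$ are at most $M$. Then $\mu$ is carried to $\nu$ with error $\delta$ and cost*
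$$C\big(d\log(Kd/\delta)+\log M\big).$$

**Lemma A.3** (Signed Sums). *Let $K\ge d$ be an integer and $\eta\in(0,1]$. Let $Z\subset\mathbb R^{d-2}$ be a zonotope with non-empty interior and $|Z|\le2K^2$. There are vectors $a_1,\dots,a_n$ with*
$$n\le C\eta^{-2}d\log K,\qquad \sum_j\|a_j\|\le(1+\eta)|Z|+C\eta^{-2}d\log K,$$
*such that every point of $Z\cap K^{-1}\mathbb Z^{d-2}$ equals $\sum_js_ja_j$ for some $s\in\{\pm1\}^n$.*

*Proof of Theorem 3.1.* Suppose $f$ has $T$ layers with scaling vectors $u_t$, and $\|f\#q-p\|_1\le\epsilon$. Then $f(z)-z$ always lies in $\sum_t[-cu_t,cu_t]$, which has length at most $cT$. For $X\sim q$, a maximal coupling gives $Y\sim p$ with $\mathbb P(Y\ne f(X))\le\epsilon/2$. This proves the lower bound.

For the upper bound we may assume $\delta\le1/20$, since otherwise no layers are needed. Round $r$ up to an integer. The set $\mathcal F$ is invariant under orthogonal changes of coordinates, so we may assume that $P$ projects onto the first two coordinates. Write $z=(y_1,y_2,x)$ with $x\in\mathbb R^{d-2}$.

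**Step 1: discretization.** Let $k=\lceil d^{3/2}S/\delta\rceil$. Modify each $\rho\in\{p,q\}$ in three stages.

- Convolve with the uniform density on the centered cube of half-side $1/(S\sqrt d)$. This changes $\rho$ by at most $\delta$ in $\ell_1$. Each partial derivative of the result has $\ell_1$ norm at most $S\sqrt d$.
- Average over $k$-cells. The one-dimensional Poincaré inequality, applied in each coordinate, bounds the change by $d^{3/2}S/k\le\delta$.
- Condition on $[-r,r]^2\times[-k,k]^{d-2}$. Its complement now has mass at most $3\delta$, so the change is at most $6\delta$.

The resulting densities $p^*,q^*$ are within $8\delta$ of $p,q$. By (2), there are a coupling of $X\sim q^*$ and $Y\sim p^*$ and a zonotope $Z$ such that
$$|Z|\le D_\epsilon(p,q)+1,\qquad \mathbb P(Y-X\notin Z)\le\epsilon/2+8\delta.$$

**Step 2: clearing the register.** Put $K=rk$, so that $K\ge d$ and $\log K\le C\log(dS/\delta)$. Let $I$ and $J$ be the lower corners of the $K$-cells that contain the $x$-parts of $X$ and $Y$. Let $U_1,U_2$ be uniform on $[-1,1]$ and $W$ uniform on $[0,1/K]^{d-2}$, independent of each other and of $(X,Y)$.

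Divide $y_1$ and $y_2$ by $r$, at cost $Cr$. The image of $q^*$ is constant on $K$-cells, so its conditional densities in one coordinate are at most $K$. Apply Lemma A.2 to make $y_1$ uniform and independent of the other coordinates, and then apply it to $y_2$. This carries $q^*$ to the law of $(U_1,U_2,I+W)$ with error $2\delta$. In the same way, $p^*$ is carried to the law of $(U_1,U_2,J+W)$. Each costs $Cr+Cd\log(dS/\delta)$.

**Step 3: choosing the signs.** Let $\bar Z$ be the projection of $Z$ onto the $x$-coordinates. Let $Z_0$ be the shorter of the two zonotopes
$$\bar Z+[-1/K,1/K]^{d-2}\quad\text{and}\quad[-2K,2K]^{d-2}.$$
Then $|Z_0|\le\min\{D_\epsilon(p,q)+2,\,2K^2\}$, and $J-I\in Z_0$ whenever $Y-X\in Z$.

Set $J'=J$ on that event and $J'=I$ otherwise. Then $J'-I$ is always a lattice point of $Z_0$. Lemma A.3 gives fixed vectors $a_j$ and a random $s\in\{\pm1\}^n$, determined by $(X,Y)$, with
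$$J'=I+\sum_js_ja_j .$$

**Step 4: writing, moving and erasing.** Define $\beta_{\pm1}(y)=(y\pm2)/3$ and $\beta_s=\beta_{s_1}\circ\cdots\circ\beta_{s_n}$. We pass through the laws of
$$\begin{aligned}(U_1,U_2,I+W)&\to(\beta_s(U_1),U_2,I+W)\\&\to(\beta_s(U_1),U_2,J'+W)\to(U_1,U_2,J'+W).\end{aligned}$$
The first and third arrows preserve the marginal of $(y_2,x)$. In all four laws, the density over a $K$-cell depends only on $y_1$, and the conditional density of $y_1$ is at most $3^n$. By Lemma A.2, each of these two arrows has error $\delta$ and cost $C(d\log(dS/\delta)+n)$.

The second arrow is realized exactly. Fix a smooth $g$ with $|g|\le1$ that equals $\frac23\operatorname{sgn}$ outside $(-\frac13,\frac13)$. Let $\Xi$ perform, in order,
$$y_2\mapsto y_2/3,\qquad y_2\mapsto y_2+g(y_1),\qquad y_1\mapsto y_1-g(y_2),\qquad y_1\mapsto3y_1 .$$
For $t=\pm1$ and $y,y'\in[-1,1]$, this gives
$$\Xi(\beta_t(y),y',x)=(y,\beta_t(y'),x).$$
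On these points $\Xi$ has cost $C$, by Lemma A.1(b) and (c).

For $j=1,\dots,n$, apply $x\mapsto x+a_j\operatorname{sgn}(y_1)$ and then $\Xi$. At the start of round $j$,
$$y_1=\beta_{s_j}\circ\cdots\circ\beta_{s_n}(U_1)\in s_j[1/3,1].$$
So Lemma A.1(d) applies, and the round adds $s_ja_j$ to $x$. Finally, apply $\Xi^{-n}$ to restore $(y_1,y_2)$. The total cost of this arrow is $\sum_j\|a_j\|/c+Cn$.

**Step 5: totals.** The laws of $(U_1,U_2,J'+W)$ and $(U_1,U_2,J+W)$ differ by at most $2\mathbb P(J'\ne J)\le\epsilon+16\delta$. Reverse Step 2 for $p^*$. The error from $q$ to $p$ is at most
$$8\delta+2\delta+2\delta+(\epsilon+16\delta)+2\delta+8\delta\le\epsilon+40\delta .$$
Adding the costs and using the bounds in Lemma A.3 proves the theorem. ∎

#### Proof of Lemma A.1

Put $\kappa=\min\{1,c/4\}$. Suppose a smooth diffeomorphism $\psi$ of $\mathbb R$ is the identity outside $[-a,a]$, where $a\ge1$, and $|\log\psi'|\le\kappa/a$. Then $h=\psi-\mathrm{id}$ satisfies $|h'|\le2\kappa/a$ and $|h|\le2\kappa$, and vanishes outside $[-a,a]$. Hence $h$ is $c$-local. The same holds for $\psi^{-1}$, so applying $\psi$ to one coordinate has cost $1$.

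(a) Let $\phi_t=(1-t)\,\mathrm{id}+t\phi$. Treating $\phi'\ge1$ and $\phi'<1$ separately gives
$$|\partial_t\log\phi_t'|\le\frac1{t+e^{-L}}+\frac1{1-t+e^{-L}} .$$
The right side has integral at most $2L+2$ over $[0,1]$. Split $[0,1]$ into at most $C(1+L)$ intervals $[t,t']$ on which its integral is at most $\kappa$. Each map $\phi_{t'}\circ\phi_t^{-1}$ has cost $1$.

(b) Fix a smooth $\omega$ supported in $[-2,2]$ with $\omega(x)=x$ on $[-1,1]$. For $a\ge1$ and $0\le t\le1/(Ca)$, the map $x\mapsto x-ta\,\omega(x/a)$ has cost $1$ and multiplies $[-a,a]$ by $1-t$. Shrinking $[-a,a]$ by any factor in $[1,2]$ therefore costs $Ca$. Use $\lceil\log_2\lambda\rceil$ such stages, with $a=\max\{1,2^{-j}r\}$ in stage $j=0,1,\dots$, and sum the costs.

(c) Let $\lambda=1+(1+\Lambda)/c$. Contract $z_j$ by $\lambda$ on $[-2,2]$, apply the single layer $z_j\mapsto z_j+g(z_i)/\lambda$, and undo the contraction.

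(d) Assume $v\neq0$. Since $\int_0^3(1+x)^{-1}dx>1$, there is a smooth odd $c$-local $h$ that equals $c$ on $[3,\infty)$. Let $n=\lceil\|v\|/c\rceil$. Dilate $z_1$ by $9$, apply $n$ copies of $z\mapsto z+v\,h(z_1)/(nc)$, and contract $z_1$ again. The shears here and in (c) are inverted by a change of sign. ∎

#### Proof of Lemma A.2

We first treat one cell. Let $\rho\le M$ be a density on $[-1,1]$. Shrinking the support of $\rho-\frac12$ slightly and mollifying gives $m\in C_c^\infty(-1,1)$ with
$$\int m=0,\qquad -\tfrac12\le m\le M-\tfrac12,\qquad \|m-(\rho-\tfrac12)\|_1\le\delta/8 .$$
The density $\frac12+(1-\delta/16)m$ is within $\delta/4$ of $\rho$, takes values in $[\delta/32,M]$, and equals $\frac12$ near $\pm1$.

Apply this to the conditional densities $\mu_Q,\nu_Q$ over a cell $Q$, and let $\phi_Q$ be the increasing transport between the two approximations. Then $\phi_Q$ is smooth, is the identity near $\pm1$, and satisfies
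$$|\log\phi_Q'|\le\log(32M/\delta),\qquad \|\phi_Q\#\mu_Q-\nu_Q\|_1\le\delta/2 .$$
For cells of zero mass, take the identity.

We now apply all the $\phi_Q$ at once. Let $N=2K^2$ and $\zeta=\delta/(4d)$. The *core* of a grid interval is its central part of relative length $1-\zeta$. The core of a cell is the product of the cores of its sides. Divide $[-1,1]$ into $N$ equal intervals. Choose a smooth $g$ that equals the midpoint of the $l$-th of these on the core of the $l$-th grid interval of $[-K,K]$. We can arrange $|g|\le1$ and $(1+|x|)|g'(x)|\le CK^2/\zeta$.

Let $F$ perform $z_1\mapsto z_1/N+g(z_i)$ for $i=2,\dots,d$. Over the cores, Lemma A.1 realizes this at cost $Cd\log(Kd/\delta)$. Over the core of $Q$, it sends $z_1\in[-1,1]$ onto an interval $I_Q\subset[-1,1]$ by an increasing affine map. Distinct cells give intervals with disjoint interiors.

Define $\phi$ on each $I_Q$ as the affine conjugate of $\phi_Q$, and as the identity elsewhere. It is smooth and obeys the same derivative bounds, so it has cost $C\log(M/\delta)$. Over the core of $Q$, the map $F^{-1}\circ\phi\circ F$ applies $\phi_Q$ to $z_1$. The complement of the cores has mass at most $d\zeta$ under both $\mu$ and $\nu$. The error is at most $\delta/2+2d\zeta=\delta$. ∎

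#### Proof of Lemma A.3

**Step 1: few segments.** Let $\xi$ be a random vector with $\mathbb E\xi\xi^\top=G^2$, where $G$ is positive definite. For independent copies $\xi_1,\dots,\xi_m$, put
$$\gamma=\sup_{\|G\theta\|\le1}\Big(\mathbb E|\xi^\top\theta|-\frac1m\sum_j|\xi_j^\top\theta|\Big)\ge0.$$
For independent uniform signs $\varepsilon_j$ and any bounded set of vectors $t$, the contraction inequality states that $\mathbb E\sup_t\sum_j\varepsilon_j|t_j|\le\mathbb E\sup_t\sum_j\varepsilon_jt_j$ (Ledoux and Talagrand, 1991, Chapter 4). Together with symmetrization, it gives
$$\mathbb E\gamma\le\frac2m\,\mathbb E\Big\|\sum_j\varepsilon_jG^{-1}\xi_j\Big\|\le2\sqrt{d/m}.\tag{4}$$

Write $Z=\sum_i[-v_i,v_i]$ and $L=|Z|$. Let $\xi=Lv_i/\|v_i\|$ with probability $\|v_i\|/L$. Then $\mathbb E|\xi^\top\theta|$ is the support function of $Z$, and $\operatorname{tr}G^2=L^2$. Take $m=\lceil64d/\eta^2\rceil$. By (4), some realization of $Z_1=\frac1m\sum_j[-\xi_j,\xi_j]$ satisfies
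$$Z\subset Z_1+\tfrac\eta4\,GB(1),\qquad |Z_1|=L .$$

Apply (4) again, now with $\xi\sim\mathcal N(0,G^2)$ and $m=1600d$, and call the sampled zonotope $Z_2$. By Markov's inequality, with positive probability both $\gamma\le1/5$ and $|Z_2|\le2L$. Since $\sqrt{2/\pi}-1/5>1/2$, we then have $GB(1)\subset2Z_2$.

Thus $Z$ lies in $Z'=Z_1+\frac\eta2Z_2$, which has length at most $(1+\eta)L$. Relabel its generators as $v_1,\dots,v_m$, where $m\le Cd/\eta^2$.

**Step 2: binary digits.** Let $\ell=\lceil\log_2(4K^3)\rceil$, so that $2^{-\ell}|Z'|\le1/K$. For $1\le l\le\ell$, obtain $b_{il}$ by rounding each coordinate of $2^{-l}v_i$ toward zero to a multiple of $1/K$. The norms of these vectors sum to at most $|Z'|$.

Write a lattice point of $Z$ as $\sum_it_iv_i$ with $|t_i|\le1$, and keep $\ell$ binary digits of each $|t_i|$. The point becomes a combination of the $b_{il}$ with coefficients in $\{-1,0,1\}$, plus a lattice vector whose coordinates have absolute value at most $(m\ell+1)/K$.

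That remainder is a $\{-1,0,1\}$-combination of the vectors $2^le_i/K$ with $1\le2^l\le m\ell+1$. There are at most $d(1+\log_2(m\ell+1))$ of them. Since $K\ge d$, their norms sum to at most $2(m\ell+1)$.

Finally, replace each vector $b$ in the two lists by two copies of $b/2$. Their signed sums are $-b$, $0$ and $b$, and the total norm is unchanged. ∎

### A.2 Proofs of Theorems 4.1 and 4.2

For $\theta$ uniform on the unit sphere, put $m_d=\mathbb E|\theta_1|=(1+o(1))\sqrt{2/(\pi d)}$. Define the shell
$$\mathcal S=\{z:\ |\|z\|-R|\le Rd^{-1/4}\}.$$
Let $\chi$ be the radial cutoff that equals $1$ on the shell of half this width, vanishes outside $\mathcal S$, and is linear in $\|z\|$ in between. Its Lipschitz constant is $2d^{1/4}/R$.

**Lemma A.4** (The Class $\mathcal P$).

*(a) Under $p_1$ and under $p_2$, the variable $(\|z\|-R)/\sigma$ converges in law to $\mathcal N(0,1/\tau)$. Under $p\in\mathcal P$ it is bounded in probability, and $\int\|\nabla p\|=O(d/R)$. If $p$ is also radial, then $\int|u^\top\nabla p|=O(1/\sigma)$ for every unit vector $u$.*

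*(b) Let $g$ vanish outside $\mathcal S$, with $|g|\le1/4$, $\operatorname{Lip}(g)\le d/(4R)$ and $\int gp_2=0$. Then $p_2(1+g)\in\mathcal P$ for large $d$.*

*(c) Let $p\in\mathcal P$, and let $q$ be $\mathcal N(0,I)$ or $\mathcal N(0,\sigma^2I)$. For fixed $\epsilon\in(0,2)$ and $\eta\in(0,1]$,*
$$T_\epsilon(p,q)\le(1+\eta)D_{\epsilon/2}(p,q)/c+o(R).$$

**Lemma A.5** (Radial Displacement). *Let $Y\sim p\in\mathcal P$ and let $Z$ be a zonotope. With probability $1-o(1)$, every $x\in Y+Z$ satisfies*
$$\|Y\|-\|x\|\le(1+o(1))\,m_d|Z|+o(\sigma).$$
*The error terms are uniform in $p$ and $Z$.*

*Proof of Theorem 4.1.* Take any coupling of $X\sim\mathcal N(0,I)$ and $Y\sim p$. With probability $1-o(1)$, we have $\|X\|=o(R)$ and $\|Y\|=(1+o(1))R$. By (3), $D_{\epsilon/2}\le(1+o(1))R\sqrt{\pi d/2}$. Lemma A.4(c) gives the upper bound, since $\eta$ is arbitrary.

Conversely, suppose $Y-X\in Z$ with probability at least $1-\epsilon/2>0$. For large $d$, this event, the event above and the event of Lemma A.5 have a common point. Hence $m_d|Z|\ge(1-o(1))R$, and the lower bound in Theorem 3.1 finishes the proof. ∎

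*Proof of Theorem 4.2.* For the upper bound let $q=\mathcal N(0,\sigma^2I)$. Let $\Psi$ be the increasing radial bijection with $\Psi\#q=p_1$, and put $\mu=\Psi^{-1}\#p$. Then $\mu\le Aq$.

Talagrand's (1996) inequality provides a coupling of $X\sim q$ and $X'\sim\mu$ with
$$\mathbb E\|X-X'\|^2\le2\sigma^2\,\mathrm{KL}(\mu\|q)\le2\sigma^2\log A .$$
The vector $Y=\Psi(X')$ has law $p$ and the same direction as $X'$. Both $\|Y\|$ and $\|X'\|$ are within $O(\sigma)$ of $R$ in probability. So $\|Y-X\|=O(\sigma)$ with probability at least $1-\epsilon/4$. Now (3) and Lemma A.4(c) give $T_\epsilon(p,q)=O(R)$.

For the lower bound, write $t(z)=(\|z\|-R)/\sigma$ and $\psi(t)=(1-|t-2|)_+$. Define
$$p_3=p_2\cdot\big(1+\tfrac18\psi(t)-\tfrac\lambda8\psi(-t)\big),$$
where $\lambda$ makes the integral equal to $1$. By Lemma A.4(a), $\lambda\to1$ and $\frac18\int\psi(t)p_2$ tends to a constant $\kappa=\kappa(\tau)>0$. By Lemma A.4(b), both $p_2$ and $p_3$ lie in $\mathcal P$.

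Choose a fixed $a\in(0,1)$ so small that $p_3(t>a)-p_2(t>0)\ge\kappa/2$ for large $d$. Every coupling of $Y\sim p_3$ and $X\sim p_2$ then has $\|Y\|-\|X\|\ge a\sigma$ with probability at least $\kappa/2$. For $\epsilon\le\epsilon_0=\kappa/4$, Lemma A.5 gives
$$D_{2\epsilon}(p_3,p_2)\ge(1-o(1))\,a\sigma/m_d=\Omega(R).$$
By (2), every $q$ satisfies $\max\{D_\epsilon(p_2,q),D_\epsilon(p_3,q)\}=\Omega(R)$. Apply Theorem 3.1. ∎

#### Proof of Lemma A.4

(a) Under $p_1$, the variable $\|z\|^\tau$ has the Gamma law with shape $d/\tau$. The central limit theorem and the delta method give the stated limit. Boundedness in probability under $p$ follows from $p\le Ap_1$.

Before normalization, $p_2\le p_1$, with equality outside $B(\tau^{1/\tau}R)$. That ball has $p_1$-mass $o(1)$. Hence $p_2\le(1+o(1))p_1$, and the limit also holds under $p_2$.

Next, $\|\nabla p_2\|\le\tau d^{1-1/\tau}p_2$, which bounds $\int\|\nabla p\|$. For radial $p$, integration in polar coordinates gives $\int|u^\top\nabla p|=m_d\int\|\nabla p\|=O(1/\sigma)$.

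(b) On $\mathcal S$ we have $\|\nabla p_2\|/p_2=\tau\|z\|^{\tau-1}=(1+o(1))d/R$. So $p_2(1+g)\le(5/4+o(1))p_1$, and its gradient has norm at most $(3/2+o(1))\|\nabla p_2\|$.

(c) Under $p_1$, $\mathbb E\|z\|=\Gamma((d+1)/\tau)/\Gamma(d/\tau)=O(R)$. By rotation invariance, $\mathbb E\|Pz\|=O(\sigma)$ for every orthogonal projection $P$ of rank two. The same bounds hold under $p$ and under $q$. A translation by $a$ changes either density by $O(\|a\|)$ in $\ell_1$.

The pair is therefore regular with $\delta=\epsilon/80$, $r=O(\sigma)$ and $S=O(R)$. The error terms in Theorem 3.1 are $O(\sigma+d\log d)$, which is $o(R)$ because $\tau<1$. ∎

#### Proof of Lemma A.5

Write $Z=\sum_i[-v_i,v_i]$ with $v_i\neq0$, and put $L=|Z|$. The matrix $M=\sum_iv_iv_i^\top/\|v_i\|$ has trace $L$. Let $\Pi$ project onto the orthogonal complement of its top $k=\lfloor d^{1/8}\rfloor$ eigenvectors. By Cauchy–Schwarz, the seminorm $H(\theta)=\sum_i|v_i^\top\Pi\theta|$ satisfies
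$$H(\theta)\le\sqrt{L\,\theta^\top\Pi M\Pi\theta}\le L\|\theta\|/\sqrt k .$$

For uniform $\theta$, the mean of $H$ is at most $m_dL$. By the Poincaré inequality on the sphere, its variance is at most $L^2/(k(d-1))$. Also, $\mathbb E(1-\|\Pi\theta\|^2)=k/d$. So with probability $1-o(1)$,
$$H(\theta)\le(1+o(1))\,m_dL,\qquad \|\Pi\theta\|^2\ge1-d^{-3/4}.$$
Since $p\le Ap_1$, the same holds for $\theta=Y/\|Y\|$, and we may also assume $\|Y\|\le2R$. For $x\in Y+Z$,
$$H(\theta)\ge(Y-x)^\top\Pi\theta\ge\|Y\|-2Rd^{-3/4}-\|x\| .$$
Finally, $Rd^{-3/4}=o(\sigma)$. ∎

### A.3 Proof of Theorem 4.3

**Lemma A.6** (One Layer). *Let $p$ be a Lipschitz density with $\int|u^\top\nabla p|\le v$ for all unit vectors $u$. Then every layer $f$ satisfies*
$$\|f\#p-p\|_1\le cv\big(2+2c+\log(1+1/v)\big).$$

*Proof of Theorem 4.3.* **Lower bound in (i).** By Lemmas A.4(a) and A.6, one layer changes $p$ by $O(\sigma^{-1}\log\sigma)$ in $\ell_1$. Suppose $f$ has $T$ layers and $\|f\#q-p\|_1\le\epsilon$. Telescoping over the layers gives
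$$\Delta\le\|f\#p-f\#q\|_1\le\|f\#p-p\|_1+\epsilon\le O(T\sigma^{-1}\log\sigma)+\epsilon .$$
Hence $T=\Omega(\sigma/\log d)$.

**Upper bound in (i).** Fix $\zeta>0$ with $2-10\zeta>\Delta$. Choose $L=\Theta(\sigma)$ with $p(|z_1|>L)\le\zeta$. Put $\kappa=\min\{c,1\}/20$ and $\ell=\zeta\kappa\log L$, which exceeds $1$ for large $d$. Let $f$ be the composition of the maps
$$z_1\mapsto z_1+\frac{\kappa\sin(2\pi z_1)}{\sqrt{1+(z_1-j\ell)^2}},\qquad j\in\mathbb Z,\quad |j|\le3L/\ell .$$
These are $O(\sigma/\log d)$ increasing $c$-local layers, with $b=-j\ell$. Each fixes $\frac12\mathbb Z$ and, for every integer $k$, moves the points of $(k,k+1)$ toward $k+\frac12$.

Consider a starting point with $|z_1|\le L$ and $\operatorname{dist}(z_1,\mathbb Z)\ge\zeta$. If it never came within $\zeta$ of $k+\frac12$, then $|\sin(2\pi z_1)|\ge4\zeta$ would hold throughout. The layers centered to the right of $k$ would move it by at least
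$$\sum_{1\le i\le L/\ell}\frac{4\zeta\kappa}{2+i\ell}\ge\frac{4\log(L/\ell)}{3\log L}>\frac12,$$
which is impossible. So it ends in the set $E=\{\operatorname{dist}(z_1,\mathbb Z+\frac12)\le\zeta\}$.

Since $\|\partial_1p\|_1\to0$, the law of $z_1$ modulo $1$ tends to the uniform law in $\ell_1$. Thus $(f\#p)(E)\ge1-3\zeta-o(1)$, while $p(E)=2\zeta+o(1)$. The density $q=f^{-1}\#p$ satisfies $f\#q=p$, and $\|p-q\|_1=\|f\#p-p\|_1\ge\Delta$ for large $d$.

**Part (ii).** By Lemma A.4(b), the density
$$p=p_2\cdot\big(1+\tfrac15\chi\sin(dz_1/R)\big)$$
lies in $\mathcal P$. Let $q$ be its translate by $(\pi R/d)e_1$. Layers with constant non-linearity undo this translation in $\lceil\pi R/(cd)\rceil$ steps.

The translation reverses the sign of the sine. It changes $p_2$ and $\chi p_2$ by $O(R/(d\sigma))=o(1)$ in $\ell_1$. For the same reason, $dz_1/R$ is asymptotically uniform modulo $2\pi$ under $p_2$. Therefore $\|p-q\|_1\to\frac25\cdot\frac2\pi>\frac14$. ∎

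#### Proof of Lemma A.6

Let $J(z)=1+u^\top w\,h'(w^\top z+b)$, so that $|J|\le1+c$. A change of variables gives
$$\|f\#p-p\|_1=\int\big||J|\,p\circ f-p\big|\le(1+c)\int|p\circ f-p|+\int|J-1|\,p .$$
Almost everywhere, $|p(f(z))-p(z)|\le\int_{-c}^c|u^\top\nabla p(z+tu)|\,dt$. So the first term is at most $2c(1+c)v$.

The second term vanishes if $w=0$. Otherwise let $m$ be the density of $s=w^\top z/\|w\|$. Since $\int|m'|\le v$, we have $m\le v/2$. Also, $|J-1|\le c/(1+|s+b/\|w\||)$. The integral of this bound is largest when $m=v/2$ on an interval of length $2/v$ centered at $-b/\|w\|$. Its value is then $cv\log(1+1/v)$. ∎

### A.4 Proofs of Theorems 5.1 and 5.2

**Lemma A.7** (Counting). *Let $\rho,q$ be densities. Let $b_1,\dots,b_N$ be $\Lambda$-Lipschitz functions that are non-zero on disjoint subsets of $B(\varrho)$, with*
$$|b_j|\le1,\qquad \int b_j\rho=0,\qquad \int b_j^2\rho\ge m/N>0 .$$
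*For $a\in(0,1]$, put $\epsilon=am/8$ and $\Gamma=(2+\varrho)(1+\Lambda)/\epsilon$. Let $T\ge1$ be an integer. Suppose each density $p_\xi=\rho\,(1+a\sum_j\xi_jb_j)$, for $\xi\in\{\pm1\}^N$, satisfies $T_\epsilon(p_\xi,q,\mathcal G)\le T$. Then*
$$N\le d\,\Gamma e^{CT}\quad\text{if }\mathcal G=\mathcal F,\qquad N\le CdT(T+\log\Gamma)\quad\text{if }\mathcal G=\mathcal F_h .$$

*Proof of Theorem 5.1.* For uniform $\theta$, let $\mu=\mathbb P(|\theta_1|>1/2)$. The standard bound for spherical caps gives $\mu\le2e^{-d/8}$.

The density of $\theta_1$ is proportional to $(1-t^2)^{(d-3)/2}$. For large $d$, its logarithmic derivative is at most $-d/2$ on $[\frac12,1)$ and at least $-d$ on $[\frac12,\frac12+\frac2d]$. Hence
$$\mathbb P(|\theta_1|\ge\tfrac12+\tfrac1d)\ge\kappa\mu,\qquad \kappa=e^{-2}/2 .$$

Draw $N_0=\lfloor1/(2\mu)\rfloor$ independent uniform unit vectors $v_j$, and define on the sphere
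$$\psi_j(\theta)=\operatorname{sgn}(v_j^\top\theta)\,\min\Big\{1,\ d\Big(|v_j^\top\theta|-\max\big\{\tfrac12,\max_{k\ne j}|v_k^\top\theta|\big\}\Big)_+\Big\}.$$
These functions are odd, locally $2d$-Lipschitz, and non-zero on disjoint sets. With respect to the uniform probability measure, $\int\psi_j^2\le\mu$ and
$$\mathbb E\int\psi_j^2\ge\kappa\mu(1-N_0\mu)\ge\kappa\mu/2 .$$
So for some draw, $N\ge\kappa N_0/4$ of the indices satisfy $\int\psi_j^2\ge\kappa\mu/4$.

For these indices put $b_j(z)=\chi(z)\psi_j(z/\|z\|)$. Lemma A.7 applies with $\rho=p_2$, $\varrho=2R$, $\Lambda=3d/R$, $m=\kappa^2/128$ and $a=1/12$. Each $p_\xi$ lies in $\mathcal P$ by Lemma A.4(b). Here $\epsilon_1=am/8$ is absolute, $N=\Omega(e^{d/8})$ and $\log\Gamma=O(\log d)$. Thus $T\ge e^{d/17}$ for large $d$. ∎

*Proof of Theorem 5.2.* On $[0,1]^d$ define
$$b(y)=\sin(2\pi y_1)\min\{1,\ 4d\operatorname{dist}(y,\partial[0,1]^d)\},$$
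and set $b=0$ elsewhere. Then $\int b=0$ and $\int b^2\ge1/6$.

Let $\Phi$ apply the standard normal distribution function to each coordinate, and let $K=\lceil\epsilon^{-1/2}\rceil\ge d^{3/2}$. Put $b_j(z)=b(K\Phi(z)-j)$ for $j\in\{1,\dots,K-2\}^d$. For large $d$, Lemma A.7 applies with
$$\rho=q,\quad N=(K-2)^d,\quad m=\tfrac18,\quad a=64\epsilon,\quad \Lambda=O(dK),\quad \varrho=O(\sqrt{d\log K}).$$
Since $a\Lambda=o(1)$, every $p_\xi$ satisfies the stated bounds on its values and gradient. Since $\Gamma=\epsilon^{-O(1)}$, we obtain
$$CT\ge d\log(K-2)-O(\log(1/\epsilon)),$$
which proves the theorem. ∎

#### Proof of Lemma A.7

By Hoeffding's inequality and greedy selection, there are at least $e^{N/8}$ sign vectors that differ pairwise in at least $N/4$ places. For each, fix an approximating flow and pad it with identities to exactly $T$ layers.

Take two of these vectors $\xi,\xi'$, with flows $f,f'$, and let $g=\frac12\sum_j(\xi_j-\xi_j')b_j$. Then $|g|\le1$, the function $g$ is $\Lambda$-Lipschitz, and
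$$\int g\,(p_\xi-p_{\xi'})=2a\int g^2\rho\ge4\epsilon .$$
Hence $\int(g\circ f-g\circ f')\,q\ge2\epsilon$. The integrand vanishes outside $B(\varrho+cT)$, so $\|f-f'\|\ge2\epsilon/\Lambda$ somewhere in that ball.

Trajectories that start in that ball stay in $B(\varrho')$, where $\varrho'=2+\varrho+2cT$. Each layer is $(1+c)$-Lipschitz. So some pair of corresponding layers of $f$ and $f'$ differs on $B(\varrho')$ by more than
$$s=\frac{\epsilon}{(1+\Lambda)\,T\,(1+c)^T}.$$
Suppose the layers can be covered by $\mathcal M$ sets of diameter $s$ in the uniform norm on $B(\varrho')$. Then $N/8\le T\log\mathcal M$.

Put $Q=\varrho'/s$, so that $2\le Q\le\Gamma e^{CT}$. On $B(\varrho')$, a layer is determined by $u$, $w$ and the restriction of $h(\cdot+b)$ to $[-\varrho',\varrho']$. Nets for $u$ and $w$ contribute $Cd\log Q$ to $\log\mathcal M$.

For $\mathcal F$, the restriction is bounded by $c$ and is $c$-Lipschitz. Such functions contribute at most $CQ$, which gives the first bound.

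For $\mathcal F_h$, the restriction is within $s/8$ of a constant in $[-c,c]$ once $|b|\ge\varrho'+8cQ$. For smaller $|b|$, it is determined to within $s/8$ by the value of $b$ up to $s/(8c)$. The contribution is then at most $C\log Q$, which gives the second bound. ∎
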